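# Nearly Tight Query Bounds for Partial p-Wasserstein Barycenters of Uniform Distributions in Metric Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $k$ distributions on a total of $n$ points of a metric space and $m$ candidate support points, the *α-partial Wasserstein barycenter problem* asks for a measure of mass $\alpha$, and transport plans onto it, of minimum average cost. A recent algorithm attains the optimal cost while losing $\delta$ mass, in roughly $n(m+k)\delta^{-2}$ time. We ask how far this can be improved when the metric is accessed by distance queries and $p,\alpha$ are fixed.

For uniform distributions of equal size, we prove that
$$\min\{mn,\ n(m+n)/(k\delta^2)\}$$
queries are necessary and sufficient for randomized algorithms, up to logarithmic factors. For arbitrary distributions the same expression holds with an exponent of $1/\delta$ between $\max\{2,p\}$ and $p+3$. We also show that for $\alpha<1$ and $k\ge2$, finding only the measure of a free-support barycenter takes $\Omega(n^2/k)$ queries at any approximation factor. For $\alpha=1$, a constant factor needs no queries.

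## 1 Introduction

A Wasserstein barycenter summarizes a collection of distributions by a single one. The partial barycenter of Kitagawa & Pass (2015) protects this summary against outliers: every input may discard $1-\alpha$ of its mass, but all inputs must be transported onto the same measure.

Anonymous (2027), which we call the source paper, gave efficient approximation algorithms for this problem. In a general metric space they read all $mn$ distances in the fixed-support setting and about $n^2$ distances in the free-support setting.

It is not obvious how much of this work is needed. The objective is an average over $k$ inputs, which suggests sampling a few of them. When $\alpha<1$, however, one unsampled input can rule out a whole region of the space. We show that at constant accuracy and for $m\ge n/k$, a factor of $k$ can be saved, and essentially no more.

### 1.1 Problem Definition

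**Partial barycenter.** Fix $p\ge1$. Let $\mu_1,\dots,\mu_k$ be distributions on finite subsets $X_1,\dots,X_k$ of a metric space $(\Omega,\mathsf d)$. Let $X$ be the disjoint union of the $X_i$, and put $n=|X|$ and $s=n/k$. Let $Y\subseteq\Omega$ have $m$ points. The input is *uniform* if every $\mu_i$ is uniform on exactly $s$ points.

A *solution* consists of a measure $\nu$ on $Y$ and plans $f_i:X_i\times Y\to\mathbb R_{\ge0}$ with $f_i(x,Y)\le\mu_i(x)$ and $f_i(X_i,y)=\nu(y)$. Its mass is $|\nu|=\nu(Y)$, and its cost is
$$\frac1k\sum_i\sum_{x,y}f_i(x,y)\,\mathsf d^p(x,y).$$
Let OPT be the minimum cost at mass $\alpha$. As in the source paper, a solution is *$(\delta,\varepsilon)$-approximate* if $\alpha-\delta\le|\nu|\le\alpha$ and its cost is at most $(1+\varepsilon)^p\,\mathrm{OPT}$. In the *free-support* problem, $\nu$ may use all of $\Omega$.

**Model.** An algorithm knows the names and masses of the points and learns a distance by querying it. Distinct names may share a location. Randomized algorithms must succeed with probability $2/3$.

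For upper bounds, nonzero distances lie in a known range $[1,\Delta]$, and $\tilde O$ hides powers of $\log(mn\Delta/\delta)$. We write $L=\ln(mn)$. All constants may depend on $p$.

**Conventions for lower bounds.** Here $\alpha\in(0,1]$ is fixed, $\alpha s$ is an integer, and $m$ and $s$ exceed a sufficiently large constant. Constants may also depend on $\alpha$.

### 1.2 Related Work

The source paper computes a $(\delta,0)$-approximate fixed-support solution deterministically in $\tilde O(n(m+k)\delta^{-2})$ time, for arbitrary costs. The earlier algorithm of Le et al. (2022) is exponential in $k$.

For $\alpha=1$, stochastic mirror descent finds a measure of additive error $\varepsilon\cdot\mathrm{diam}^p$ from $O(\varepsilon^{-2}\log m)$ sampled inputs (Dvinskikh, 2020). This gives neither relative error nor plans for the other inputs.

The case $s=1$ is essentially metric 1-median. It has a randomized $O(n/\varepsilon^2)$-time approximation scheme (Indyk, 1999), while deterministic algorithms with ratio below 4 need $\Omega(n^2)$ queries (Chang, 2014).

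For two distributions, any constant-factor estimate of the transport cost takes $\Omega(n^2)$ queries (Bădoiu et al., 2005). Mass slack makes estimation subquadratic (Beretta & Rubinstein, 2023), but writing down a plan remains nearly quadratic (see the discussion in arXiv:2612.28994). We know of no earlier query lower bound for partial barycenters that captures the dependence on $k$ and $\delta$.

We borrow several techniques:

- The algorithm couples two multiplicative-weight processes and samples their payoffs, following Grigoriadis & Khachiyan (1995) and Koufogiannakis & Young (2014).
- Its estimator is a form of sensitivity sampling (Langberg & Schulman, 2010).
- One lower bound uses the change of measure familiar from bandit problems (Mannor & Tsitsiklis, 2004).
- Another uses a random-discrepancy argument in the spirit of Klein & Young (2015).

### 1.3 Our Contributions

Our main result is an unconditional lower bound.

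**Theorem 1.** *Let $0<\delta\le\alpha/2$. Under the conventions above, a randomized algorithm that computes a $(\delta,\delta)$-approximate fixed-support solution on uniform inputs needs*
$$\Omega\!\left(\frac1{L^2}\min\Big\{mn,\ \frac{n(m+n)}{k\delta^2}\Big\}\right)$$
*queries, even for $\Delta=O(1)$. For every $\varepsilon\ge0$, an $(\alpha/2,\varepsilon)$-approximate solution needs $\Omega(\min\{mn,\ n(m+n)/k\})$ queries.*

Reading all $mn$ distances attains the first term of the minimum. The next theorem attains the second.

**Theorem 2.** *For uniform inputs and all $0<\delta<\alpha\le1$, a $(\delta,0)$-approximate fixed-support solution can be computed with probability at least $1-1/n$ in $\tilde O\big(n(m+n)/(k\delta^2)\big)$ time.*

This running time, including the factor $\delta^{-2}$, is optimal up to logarithms whenever $k\ge\delta^{-2}$ and $m\ge s\delta^{-2}$. Without uniformity, the exponent must grow with $p$.

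**Theorem 3.** *For arbitrary distributions, Theorem 2 holds with $\delta^{p+3}$ in place of $\delta^2$. The first bound of Theorem 1 holds with $\delta^{\max\{2,p\}}$ in place of $\delta^2$, on instances with $\Delta=O(1/\delta)$.*

The term $n^2/k$ is not only the price of writing down plans. For $\alpha<1$ it is already needed to find $\nu$.

**Theorem 4.** *Consider the free-support problem.*

1. *Let $\alpha<1$, $k\ge2$ and $\varepsilon\ge0$. Under the conventions above, outputting just a measure $\nu$ that extends to an $(\alpha/2,\varepsilon)$-approximate solution needs $\Omega(n^2/k)$ queries, even on uniform inputs.*
2. *A $(\delta,1)$-approximate solution can be computed with probability at least $1-1/n$ in $\tilde O(n^2/(k\delta^{p+3}))$ time.*

For $\alpha=1$, by contrast, it is standard that a random input $\mu_j$ has expected cost at most $2^p\,\mathrm{OPT}$, by the triangle inequality. Choosing it takes no queries.

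Appendix D shows that the saving of a factor $k$ requires both randomness and the triangle inequality.

## 2 Lower Bounds for the Partial Barycenter Problem

We use three families of instances. Their analysis is in Appendix A.

**Reduction to $\alpha=1$.** Take an instance with $\alpha=1$ and a known bound on its diameter. Scale its masses by $\alpha$, and give each distribution $1-\alpha$ mass of outliers whose distance to every other point equals that bound. A uniform instance on $\alpha s$ points per distribution becomes a uniform instance on $s$ points.

In a solution of mass at most $\alpha$, flow from outliers can be replaced by flow from unused original mass. This needs no queries and does not raise the cost. Hence a $(\delta,\varepsilon)$-approximation of the new instance gives a $(\delta/\alpha,\varepsilon)$-approximation of the old one. For fixed-support lower bounds we therefore assume $\alpha=1$.

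**Hidden clusters.** In a *cluster metric*, the points are partitioned into clusters. Distinct points are at distance 1 within a cluster and at distance $D\ge3$ otherwise. The *cross flow* of a solution is its flow between different clusters, averaged over the $k$ plans.

**Lemma 1.** *For every $D\ge 3$ there is a distribution over uniform cluster instances, each with a solution of mass 1 and no cross flow, on which finding a solution of mass at least $1/2$ and cross flow at most $1/100$ needs $\Omega(ms+n\min\{m,s\})$ queries.*

Taking $D=100(1+\varepsilon)$ proves the second claim of Theorem 1.

**Graph instances.** A bipartite graph between $X$ and $Y$ defines a metric. Edges have length 1, other $X$–$Y$ pairs have distance 3, and distinct points on the same side have distance 2.

Let $e$ be the flow of a solution on edges, averaged over the plans. Its cost is $3^p|\nu|-(3^p-1)e$. Let $e^*$ be the largest value of $e$ at mass 1. Since $(1+\delta)^p\le1+2^p\delta$, every $(\delta,\delta)$-approximate solution satisfies
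$$e\ge e^*-K\delta,\qquad K=3\cdot2^p. \tag{1}$$

In the second family, a few candidates are adjacent to slightly more of the distributions than the others, and the algorithm must find them. In the third, all candidates look alike, but about $s/\delta^2$ of them are needed to balance the load, and the algorithm must find their edges. Below, $\gamma_0$ is a small constant and $C$ a large one.

**Lemma 2.** *If $K\delta\le\gamma\le\gamma_0$, $k\ge CL/\gamma^2$ and $m\ge CsL^2$, then a $(\delta,\delta)$-approximation needs $\Omega(ms/(\gamma^2L))$ queries.*

**Lemma 3.** *If $K\delta\le\gamma\le\gamma_0$, $k\ge CL/\gamma^2$ and $m\ge2s/\gamma^2$, then a $(\delta,\delta)$-approximation needs $\Omega(ns/\gamma^2)$ queries.*

**Proof of Theorem 1.** Let $Q=\min\{mn,(m+n)s/\delta^2\}$ and let $C'$ be a large constant. If $\delta>\gamma_0/K$, $k<C'L$ or $m<C'sL^2$, then Lemma 1 already gives $\Omega(Q/L^2)$.

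Otherwise put $\gamma_1=\max\{K\delta,\sqrt{CL/k}\}\le\gamma_0$. Lemma 2 gives $\Omega(\min\{ms/\delta^2,\,mn/L\}/L)$. This is $\Omega(Q/L^2)$ if $m\ge n/L$.

If $m<n/L$, apply Lemma 3 with $\gamma=\max\{\gamma_1,\sqrt{2s/m}\}$. It gives $\Omega(\min\{ns/\delta^2,\,n^2/L,\,mn\})=\Omega(Q)$. ∎

## 3 A Matching Algorithm

We prove Theorem 2 and the upper bound of Theorem 3 together. Put $u_i=\mu_i/\alpha$, $c^*=\mathrm{OPT}/\alpha$ and $\gamma=\delta/3$. Let $\eta$ be a sufficiently small constant multiple of $\gamma$, and let $\theta=\eta^p$.

**Stars.** A *star* $\sigma=(y,\kappa_1,\dots,\kappa_k)$ consists of a center $y\in Y$ and a probability distribution $\kappa_i$ on each $X_i$. Its cost is $c(\sigma)=\frac1k\sum_{i,x}\kappa_i(x)\mathsf d^p(x,y)$. For a probability mixture $P$ of stars, define
$$c(P)=\mathbb E_P\,c(\sigma),\qquad \mathrm{cong}(P)=\max_{i,x}\ \mathbb E_P\,\kappa_i(x)/u_i(x).$$
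If $\mathrm{cong}(P)\le\tau$ with $\tau\ge1$, then scaling $P$ by $\alpha/\tau$ gives a solution. The optimum corresponds to a mixture of congestion at most 1 and cost $c^*$.

**Reference points.** Sample $\lceil\log_2(2mn)\rceil$ indices independently and uniformly from $\{i:|X_i|\le2s\}$. Let $Z$ be the union of their supports, so $|Z|=\tilde O(s)$. For each $y\in Y$, compute its nearest point $z(y)\in Z$ and the distance $r(y)$ to it.

Call $i$ *large* if $|X_i|>s/\theta$. Let $\hat c(\sigma)$ be the cost obtained by using $\mathsf d(x,z(y))$ in place of $\mathsf d(x,y)$ for large $i$.

**Lemma 4.** *With probability at least $1-1/(2n)$, every star $\sigma$ with center $y$ satisfies $r(y)^p\le4\min\{c(\sigma),\hat c(\sigma)\}$, and $c(\sigma)$ and $\hat c(\sigma)$ are within a factor $(1+4\eta)^p$.*

We condition on this event. Call a star, or one of its components, *flat* if $\kappa_i\le S u_i$. Here $S=s$ for uniform inputs and $S=(s+|Z|)/(\theta\eta)$ otherwise.

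**Lemma 5.** *Some mixture of flat stars has congestion at most $1+O(\eta)$ and $\hat c\le(1+O(\eta))c^*$.*

For uniform inputs this is immediate, since all stars are flat and no index is large. Appendix C proves the general case.

**Pricing a candidate from one distribution.** Fix $\lambda>0$ and a probability vector $\pi$ on $X$. For a point $\omega$, define
$$g_i(\omega)=\min_{\kappa_i\text{ flat}}\ \sum_{x\in X_i}\kappa_i(x)\Big(\frac{\pi(x)}{u_i(x)}+\frac\lambda k\,\mathsf d^p(x,\omega)\Big).$$
This is a fractional knapsack problem, solved by sorting $X_i$.

Let $h_i(y)=g_i(z(y))$ for large $i$ and $h_i(y)=g_i(y)$ otherwise. The minimizers form the *best star* at $y$, whose price is $H(y)=\sum_ih_i(y)$. Define also
$$b_i(y)=2^{p-1}\big(g_i(z(y))+\lambda r(y)^p/k\big),\qquad U(y)=\sum_ib_i(y).$$
The triangle inequality gives $h_i(y)\le b_i(y)$ and $g_i(z(y))\le2^{p-1}(h_i(y)+\lambda r(y)^p/k)$. Lemma 4 gives $\lambda r(y)^p\le4H(y)$. Therefore
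$$H(y)\le U(y)\le C_pH(y),\qquad C_p=9\cdot4^{p-1}. \tag{2}$$

Draw $i$ with probability $b_i(y)/U(y)$. Then $h_i(y)U(y)/b_i(y)$ is an unbiased estimate of $H(y)$ with values in $[0,U(y)]$. Once the values $g_i(z)$ for $z\in Z$ are known, this estimate reads at most one distribution, and never a large one.

**Inner procedure.** Let $\Phi(P)=\mathrm{cong}(P)+\lambda\hat c(P)$, and let $V$ be its minimum over mixtures of flat stars. The procedure takes a guess $v\ge1$ and sets $M=2C_pv$ and $T=\lceil SL/\eta^2\rceil$.

It maintains distributions $\pi_t$ on $X$ and $w_t$ on $Y$, initially uniform and renormalized after each update. At step $t$, all prices refer to $\pi_t$, and $y$ is *active* if $U(y)\le M$. For $t=1,\dots,T$:

1. Draw $y_t\sim w_t$. If it is active, record its best star and multiply each $\pi_t(x)$, $x\in X_i$, by $1+\eta\kappa_i(x)/(Su_i(x))$.
2. Independently, with probability $1/S$, perform an *audit*. For each $y\in Y$, let $\hat a(y)$ be the above estimate if $y$ is active, and $2v$ otherwise. Multiply $w_t(y)$ by $1-\eta\hat a(y)/M$.

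The output is the uniform mixture of the recorded stars. A run with more than $10T/S$ audits is abandoned.

**Lemma 6.** *If $v\ge V$, then with probability at least $2/5$ the output satisfies $\Phi(P)\le V+O(\eta v)$.*

Run the procedure $\tilde O(1)$ times for each power of two $v\le4(1+\lambda\Delta^p)$, and keep the mixture $P_\lambda$ with the smallest $\Phi$. One of these guesses satisfies $V\le v\le2\max\{1,V\}$. By Lemmas 4–6, with high probability,
$$\mathrm{cong}(P_\lambda)+\lambda c(P_\lambda)\le(1+\gamma)(1+\lambda c^*). \tag{3}$$

**Binary search.** Put $\tau=(1+\gamma)^2$ and $\lambda_j=\gamma\Delta^{-p}(1+\gamma)^j$, ending at the first $\lambda_J\ge k/\gamma$. Since $c^*\le\Delta^p$, inequality (3) gives $\mathrm{cong}(P_{\lambda_0})\le\tau$.

If $\mathrm{cong}(P_{\lambda_J})\le\tau$, take that mixture. Its cost is at most $\tau(c^*+\gamma/k)$.

Otherwise binary search finds $j$ with $\mathrm{cong}(P_{\lambda_j})\le\tau<\mathrm{cong}(P_{\lambda_{j+1}})$. Both mixtures satisfy $\mathrm{cong}+\lambda_jc\le\tau(1+\lambda_jc^*)$. Combine them with weights for which the average of their congestions equals $\tau$. The result has congestion at most $\tau$ and cost at most $\tau c^*$.

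In either case, scaling gives a solution of mass $\alpha/\tau$ and cost $F\le\mathrm{OPT}+\alpha\gamma/k$.

**Removing the additive term.** Suppose $F>0$. At each $y$, keep only the minimum over $i$ of the flow that reaches $y$ from $X_i$ at distance zero. This gives a solution of cost zero. It loses at most $kF$ mass, because nonzero distances are at least 1.

Mix it into the current solution with weight $\min\{1,\alpha\gamma/(kF)\}$. The cost becomes at most OPT, and the mass is at least $\alpha/\tau-\alpha\gamma\ge\alpha-\delta$.

**Running time.** Let $s'$ be the maximum size of a distribution that is not large. Step 1 takes $\tilde O(n)$ time. An audit computes all $g_i(z)$ and their prefix sums in $\tilde O(ns)$ time, and then spends $\tilde O(s')$ time per candidate.

There are $\tilde O(1)$ runs, so the total time is $\tilde O(\eta^{-2}(nS+ns+ms+ms'))$. For uniform inputs, $S=s'=s$. In general, $S=\tilde O(s\eta^{-p-1})$ and $s'\le s\eta^{-p}$. This proves both upper bounds.

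## 4 Conclusion

For uniform inputs we have determined the query complexity of the fixed-support problem in $m$, $n$, $k$ and $\delta$, up to logarithmic factors. Two questions remain. For arbitrary inputs, the exponent of $1/\delta$ is only located between $\max\{2,p\}$ and $p+3$. Also, query bounds cannot exceed $mn$, so they do not decide whether the running time must keep growing with $1/\delta$ once every distance has been read.

## References

- Anonymous. Efficient algorithms for computing a partial p-Wasserstein barycenter in metric spaces. ICLR 2027 submission.
- S. Arora, E. Hazan, S. Kale. The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing*, 2012.
- M. Bădoiu, A. Czumaj, P. Indyk, C. Sohler. Facility location in sublinear time. ICALP, 2005.
- L. Beretta, A. Rubinstein. Approximate Earth Mover's Distance in truly-subquadratic time. arXiv:2310.19514, 2023.
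- C.-L. Chang. A lower bound for metric 1-median selection. arXiv:1401.2195, 2014.
- D. Dvinskikh. Stochastic approximation versus sample average approximation for Wasserstein barycenters. arXiv:2001.07697, 2020.
- M. Grigoriadis, L. Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. *Operations Research Letters*, 1995.
- P. Indyk. Sublinear time algorithms for metric space problems. STOC, 1999.
- J. Kitagawa, B. Pass. The multi-marginal optimal partial transport problem. *Forum of Mathematics, Sigma*, 2015.
- P. Klein, N. Young. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM Journal on Computing*, 2015.
- C. Koufogiannakis, N. Young. A nearly linear-time PTAS for explicit fractional packing and covering linear programs. *Algorithmica*, 2014.
- M. Langberg, L. Schulman. Universal ε-approximators for integrals. SODA, 2010.
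- K. Le, H. Nguyen, K. Nguyen, T. Pham, N. Ho. On multimarginal partial optimal transport: equivalent forms and computational complexity. AISTATS, 2022.
- S. Mannor, J. Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. *JMLR*, 2004.
- Multiscale Metric Optimal Transport (MuMOT). arXiv:2612.28994, 2026.

## A Analysis of the Constructions from Section 2

**Lemma 7.** *A procedure asks at most $q$ yes/no questions about a random object. Suppose that any set of $N$ questions that can be the first $N$ answered "yes" has, as a fixed set, probability at most $\varrho$ of being all true. Then the procedure receives $N$ positive answers with probability at most $(\mathrm eq/N)^N\varrho$.*

*Proof.* Fix the procedure's coins. The positions of the first $N$ positive answers determine the corresponding questions. Take a union bound over the at most $\binom qN$ choices of positions. ∎

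### A.1 Proof of Lemma 1

We give two distributions and use the harder one.

**Hiding the inputs.** Let $t=\min\{m,s\}$. Give $t$ fixed candidates the labels $1,\dots,t$, and make the other candidates singleton clusters.

There are at most $4^s$ histograms of $s$ labels from $[t]$, so one of them has probability at least $4^{-s}$ under independent uniform labels. Label each $X_i$ independently, conditioned on this histogram, and let equal labels form clusters. A solution of mass 1 without cross flow then exists.

Call $x\in X$ *touched* if it has been queried against another point of its cluster. We claim:

> (∗) For each constant $\beta>0$ there is a constant $c_0>0$ such that $c_0nt$ queries touch at least $\beta n$ points with probability at most $1/100$.

To see this, regard the labeled candidates as one vertex, and omit queries whose endpoints are already connected by positive answers. Their answers are known. The positive answers then form a forest, and touching $\beta n$ points requires $N=\lceil\beta n/2\rceil$ edges.

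A fixed forest with $N$ edges is all positive with probability $t^{-N}$ before the conditioning, and at most $4^nt^{-N}$ after it. Lemma 7 gives the bound $(2\mathrm ec_04^{2/\beta}/\beta)^N$, which proves (∗).

Now suppose an algorithm finds the required solution with $q$ queries. For each $x\in X_i$, make at most one further query, choosing $(x,y)$ with probability $s f_i(x,y)$. The flow within clusters is at least $0.49$, so at least $0.49n$ points are touched in expectation. Hence at least $n/4$ are touched with probability at least $0.32$.

Including the algorithm's failure probability, this happens with probability above $0.2$. By (∗), $q+n>c_0nt$, so $q=\Omega(nt)$.

**Hiding the candidates.** If $m<s$, the bound just proved is at least $\Omega(ms)$. So let $m\ge s$. Cluster $j$ consists of the $j$-th point $x_{ij}$ of every $X_i$ and the candidate $\phi(j)$, where $\phi:[s]\to Y$ is a random injection. Other candidates are singletons.

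The only informative questions have the form "is $\phi(j)=y$?". Any $N$ distinct ones are all true with probability at most $(m-N)!/m!\le(\mathrm e/m)^N$.

For each $j$, ask at most one further question, choosing $y$ with probability $\frac sk\sum_if_i(x_{ij},y)$. As above, we obtain $\lceil s/4\rceil$ positive answers with probability above $0.2$. Lemma 7 gives $q+s=\Omega(ms)$. ∎

### A.2 Proof of Lemma 2

**The instance.** Let $G=C_1sL$ for a large constant $C_1$, and let $\beta=G/m\le1/2$. Each candidate is independently *good* with probability $\beta$, and otherwise *bad*.

Independently for each pair $(y,i)$, candidate $y$ receives one uniformly random neighbor in $X_i$ with probability $\frac14+8\gamma$ if it is good and $\frac14$ if it is bad. Otherwise it has no neighbor there. We take $\gamma_0\le1/32$.

By Chernoff and Hoeffding bounds, the following hold together with probability at least $5/6$:

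- The number $G'$ of good candidates lies in $[G/2,2G]$.
- For every $y$, the fraction of distributions adjacent to $y$ is within $\gamma$ of its mean for that type.
- Every $x$ has at most $G'/s$ good neighbors. (The mean is at most $G'/(2s)$.)

**A solution identifies good candidates.** Assume these events. The uniform measure on the good candidates can send $1/G'$ along each of their edges, so $e^*\ge\frac14+7\gamma$. By (1), a successful output has $e\ge\frac14+6\gamma$.

An edge at $y$ carries at most $\min\{\nu(y),1/s\}$. With $W=\sum_{y\text{ good}}\min\{\nu(y),1/s\}$, we get $e\le\frac14+\gamma+8\gamma W$. Hence $W\ge5/8$.

Let $Y^+=\{y:\nu(y)\ge1/(16G)\}$, so $|Y^+|\le16G$. Good candidates outside $Y^+$ contribute at most $1/8$ to $W$. Thus $Y^+$ contains at least $s/2$ good candidates, and this happens with probability at least $1/2$.

Let $P_y^1$ and $P_y^0$ be the laws of the algorithm's coins and transcript given that $y$ is good and bad, respectively. We have shown that
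$$\beta\sum_yP_y^1(y\in Y^+)\ge s/4. \tag{4}$$

**Each query reveals little.** Suppose the pair $(y,i)$ has an edge with probability $a\in[\frac14,\frac12]$. After $j$ misses in this pair, a new query hits with probability $a/(s-aj)$. This value lies in $[\frac1{4s},\frac1s]$, and its derivative in $a$ is at most $4/s$.

Bounding KL divergence by $\chi^2$ divergence, the query contributes $O(\gamma^2/s)$ to $\mathrm{KL}(P_y^0\|P_y^1)$. Repeated queries, queries after a hit in the same pair, and queries not involving $y$ contribute nothing. If $q_y$ counts the queries involving $y$, the chain rule gives
$$\mathrm{KL}(P_y^0\|P_y^1)=O(\gamma^2/s)\,\mathbb E_y^0\,q_y.$$

The Hellinger distance gives $\big(\sqrt{P^1(E)}-\sqrt{P^0(E)}\big)^2\le\mathrm{KL}(P^0\|P^1)$ for every event $E$. Therefore $P^1(E)\le2P^0(E)+2\,\mathrm{KL}(P^0\|P^1)$.

Since $\beta\le1/2$, we have $\sum_yP_y^0(y\in Y^+)\le32G$ and $\sum_y\mathbb E_y^0q_y\le2q$. Substituting into (4),
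$$s/4\le64\beta G+O(\beta\gamma^2q/s).$$
For large $C$, the assumption $m\ge CsL^2$ makes $64\beta G\le s/8$. Hence $q=\Omega(s^2/(\beta\gamma^2))=\Omega(ms/(\gamma^2L))$. ∎

### A.3 Proof of Lemma 3

**The instance.** Fix $Y_0\subseteq Y$ of size $m_0=\lceil s/\gamma^2\rceil$. Each $y\in Y_0$ has one independent uniform neighbor in every $X_i$. There are no other edges.

For a measure $\nu$ on $Y_0$ and $x\in X_i$, let $A_i\nu(x)$ be the mass of the neighbors of $x$. The largest possible edge flow in plan $i$ is
$$e_i(\nu)=\sum_{x\in X_i}\min\{A_i\nu(x),1/s\}.$$
For uniform $\nu$, a variance bound gives $\mathbb E[1-e_i(\nu)]\le\frac12\sqrt{s/m_0}\le\gamma/2$. So with probability at least $0.9$ we have $e^*\ge1-5\gamma$. By (1), a successful output then has $e\ge1-6\gamma$.

**Good solutions are spread out.** Let $\zeta=C_2\gamma^2/s$ for a large constant $C_2$. We claim that with probability at least $0.9$, every $\nu$ on $Y_0$ with $|\nu|\le1$ and $\frac1k\sum_ie_i(\nu)\ge1-6\gamma$ has mass less than $1/2$ on atoms of size at least $\zeta$.

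Round a counterexample down to multiples of $\gamma/m_0$. The result $\nu'$ lies in a fixed set of at most $(6/\gamma)^{m_0}\le\exp(m_0L)$ vectors. It has mass at least $0.4$ on *heavy* atoms, meaning those of size at least $\zeta/2$.

Rounding loses at most $\gamma$ mass, so at least half of the indices have $e_i(\nu')\ge1-14\gamma$. For these indices,
$$\sum_{x\in X_i}|A_i\nu'(x)-1/s|=|\nu'|+1-2e_i(\nu')\le28\gamma. \tag{5}$$

Fix such a vector $\nu'$ and an index $i$. We show that (5) has probability $\exp(-\Omega(s))$.

Split $X_i$ into pairs and at most one singleton, and condition on the block containing each candidate's neighbor. Call a pair *rich* if it receives heavy mass at least $1/(4s)$, and let $R$ be the number of rich pairs. The other pairs receive heavy mass at most $1/8$ in total. So (5) requires $0.275\le(2R+1)/s+28\gamma$, and hence $R\ge s/10$.

For a rich pair $\{x,x'\}$, the difference $\xi=A_i\nu'(x)-A_i\nu'(x')$ is a sum with independent random signs. Its variance is at least $\zeta/(8s)$. Since $\mathbb E\xi^4\le3(\mathbb E\xi^2)^2$, the Paley–Zygmund inequality gives
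$$\Pr\big[\,|\xi|\ge\sqrt{C_2/32}\cdot\gamma/s\,\big]\ge3/16.$$
Different pairs are independent. Except with probability $\exp(-\Omega(s))$, at least $s/100$ of them attain this bound, which contradicts (5) for large $C_2$.

The distributions are independent as well. The claim therefore fails with probability at most $2^k\exp(m_0L-\Omega(sk))\le0.1$.

**Many edges must be found.** Take a successful output. For each $y\in Y_0$ and each $i$, additionally query the point $x$ maximizing $f_i(x,y)$.

Give the pair $(y,i)$ weight $\nu(y)/k$. If its query misses, at least half of its flow is off the edges. The missed pairs therefore weigh at most $12\gamma$ in total.

Atoms of $Y_0$ smaller than $\zeta$ have total mass at least $\frac12-6\gamma$. Their successful pairs thus weigh at least $\frac12-18\gamma\ge\frac14$. Hence, with probability above $0.4$, we find at least
$$N=\lceil k/(4\zeta)\rceil=\lceil n/(4C_2\gamma^2)\rceil$$
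distinct edges.

Any $N$ fixed edges are all present with probability at most $s^{-N}$. Lemma 7 gives $q+m_0k\ge Ns/7$. Since $m_0k\le8C_2N$ and $s$ is large, $q=\Omega(ns/\gamma^2)$. ∎

## B Analysis of the Algorithm from Section 3

**Proof of Lemma 4.** The set $I=\{i:|X_i|\le2s\}$ has at least $k/2$ elements and contains no large index. Let $\bar d(y)=\frac1k\sum_{i\in I}\mathsf d(y,X_i)^p$. This is a lower bound on both costs of every star centered at $y$.

By Markov's inequality, a random $i\in I$ satisfies $\mathsf d(y,X_i)^p\le4\bar d(y)$ with probability at least $1/2$. A union bound over $Y$ proves the first claim.

At most $\theta k$ indices are large. Minkowski's inequality therefore gives $|c(\sigma)^{1/p}-\hat c(\sigma)^{1/p}|\le\eta\,r(y)$, and the second claim follows. ∎

We use the following bounds (Arora et al., 2012, Theorems 2.1 and 2.5). Let $\eta\le1/2$, let $\ell_t\in[0,1]^N$ be arbitrary vectors, and start from uniform weights. For the normalized weights $w_t$ and every coordinate $j$:

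- Updating by $1-\eta\ell_t$ gives $\sum_t\langle w_t,\ell_t\rangle\le(1+\eta)\sum_t\ell_t(j)+\frac{\ln N}\eta$.
- Updating by $1+\eta\ell_t$ gives $\sum_t\langle w_t,\ell_t\rangle\ge(1-\eta)\sum_t\ell_t(j)-\frac{\ln N}\eta$.

**Proof of Lemma 6.** We first analyze the run without abandonment. Let $H_t$ be the price function at step $t$. Put $a_t(y)=H_t(y)$ if $y$ is active and $a_t(y)=2v$ otherwise. By (2), $a_t\le H_t$.

Let $\nu^*$ be the law of the center in a mixture attaining $V$. The expected price of a star from that mixture is at most $V$ under any $\pi_t$. Hence $\langle\nu^*,a_t\rangle\le V$ at every step.

The loss vector used to update $w_t$ lies in $[0,1]^m$, and its expectation given the past is $a_t/(SM)$. Average the first regret bound over $\nu^*$ and take expectations:
$$\mathbb E\sum_ta_t(y_t)\le(1+\eta)TV+\frac{SM\ln m}\eta\le(1+\eta)TV+2C_p\eta vT. \tag{6}$$

Let $A$ be the number of recorded stars, and interpret $A\Phi(P)$ as 0 if $A=0$. Apply the second regret bound to $\pi_t$, multiply by $S$, and add $\lambda$ times the total $\hat c$-cost of the recorded stars. This gives
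$$(1-\eta)A\Phi(P)\le\sum_{t:\ y_t\text{ active}}H_t(y_t)+\frac{S\ln n}{\eta}.$$
Each inactive step has $a_t(y_t)=2v$, so
$$(1-\eta)\big(A\Phi(P)+2v(T-A)\big)\le\sum_ta_t(y_t)+\eta T. \tag{7}$$

Put $R=A(\Phi(P)-V)+v(T-A)$. It is nonnegative by the definition of $V$. Since $V\le v$, the expression multiplying $1-\eta$ in (7) is at least $R+TV$. Combining (6) and (7) gives $\mathbb ER=O(\eta vT)$.

With probability at least $1/2$ we have $R\le2\,\mathbb ER$. Then $A\ge T/2$ and $\Phi(P)-V=O(\eta v)$. By Markov's inequality, abandonment has probability at most $1/10$. ∎

## C Arbitrary Distributions

### C.1 Proof of Lemma 5

Write the optimum as a probability measure $\nu$ with one star $(y,\kappa_1^y,\dots,\kappa_k^y)$ per center. Only points of very small mass can violate flatness, so we let nearby centers share those points.

Call $x\in X_i$ *light* if $u_i(x)<\theta\eta/s$. Let $\beta_i(y)$ be the mass that $\kappa_i^y$ puts on light points. Then $\sum_y\nu(y)\frac1k\sum_i\beta_i(y)\le\theta\eta$.

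Delete the centers with $\frac1k\sum_i\beta_i(y)>\theta$. Group the others into *cells* according to $z(y)$, and delete the cells of mass below $\eta/|Z|$. At most $2\eta$ mass is deleted.

Fix a remaining cell and an index $i$. Each $\kappa_i^y$ gives up all of its light part and a $\theta$ fraction of the rest. The amount $\rho_i(y)$ given up lies in $[\theta,\theta+\beta_i(y)]$. Pool these parts with weights $\nu(y)$, normalize the pool to a distribution $\psi$, and return $\rho_i(y)\psi$ to each $y$.

The total load on every input point is unchanged. The pool has mass at least $\theta\eta/|Z|$, so $\psi\le u_i|Z|/(\theta\eta)$. The retained part is at most $u_is/(\theta\eta)$. The new stars are therefore flat.

To bound the cost, view pooled mass as moving from its old center $y$ to a new center $y'$ in the same cell, chosen proportionally to $\nu(y')\rho_i(y')$. Its distance grows by at most $r(y)+r(y')$. Integrated over the pooled mass and averaged over $i$, each of $r(y)^p$ and $r(y')^p$ gives
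$$\sum_{y\text{ remaining}}\nu(y)\,r(y)^p\,\frac1k\sum_i\rho_i(y)\le8\theta c^*,$$
by Lemma 4.

Minkowski's inequality bounds the new cost by $(1+16\eta)^pc^*$. Renormalizing the mixture and passing to $\hat c$ lose another factor $1+O(\eta)$. ∎

### C.2 The Lower Bound in Theorem 3

Theorem 1 supplies the exponent 2, so it remains to obtain the exponent $p$. The idea is that about $\delta^pk$ distant distributions can hold a constant fraction of both the points and the cost.

Let $c_1$ be a small constant. If $\delta>c_1$, Theorem 1 suffices. Otherwise put $R=c_1/\delta\ge1$, $k'=\lceil k/R^p\rceil$ and $\vartheta=k'/k$.

Take the instance of Lemma 1 with $D=3$ and $k'$ distributions on $\lfloor n/(2k')\rfloor$ points each. Add $k-k'$ point masses at a new point that is at distance 3 from all others. Then add $R-1$ to every distance between an original input point and a point that is not one. This adds a cut metric, so the result is a metric. After the padding of Section 2, split atoms into coincident copies to bring the size to exactly $n$.

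We have
$$\mathrm{OPT}=\vartheta R^p+(1-\vartheta)3^p\le(1+3^p)\vartheta R^p.$$
If a solution has cross flow $\chi$, averaged over the $k'$ original distributions, its cost is
$$|\nu|\,\mathrm{OPT}+\vartheta\chi\big((R+2)^p-R^p\big)\ \ge\ |\nu|\,\mathrm{OPT}+2\vartheta\chi R^{p-1}.$$
A $(\delta,\delta)$-approximation therefore has $\chi=O(\delta R)\le1/100$. By Lemma 1 it needs
$$\Omega\big(\min\{mn,\ n(m+n)/k'\}\big)=\Omega\big(\min\{mn,\ n(m+n)/(k\delta^p)\}\big)$$
queries. ∎

## D Free Support, Determinism and General Costs

### D.1 Proof of Theorem 4

**Upper bound.** We use Lemma 9(1) of the source paper, whose proof is short. Decompose a solution into $k$-tuples of input points, and move each tuple's center to its nearest member. Every distance at most doubles. It therefore suffices to apply Theorem 3 with $Y=X$.

**Lower bound.** Start with the first instance of Appendix A.1, with $m=t=s$ and each label used once per distribution. This histogram has probability $s!/s^s\ge4^{-s}$, so (∗) applies. Let $\Omega=X\cup Y$, and call the clusters $B_1,\dots,B_s$.

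Independently *displace* each input point with probability $\rho=(1-\alpha)/(2k)$, moving it to a cluster of its own. Call $B_j$ *intact* if none of its points is displaced. Each $B_j$ is independently intact with probability at least $(1+\alpha)/2$. So with probability at least $0.99$, at least $\alpha s$ of them are intact, and $\mathrm{OPT}\le1$.

Put $\zeta=\alpha/(8s)$ and choose $D$ with $D^p\ge k(1+\varepsilon)^p/\zeta$. In a successful solution, the flow between clusters is then at most $\zeta$, even when summed over all plans. This has two consequences:

- An intact $B_j$ has $\nu(B_j)\le1/s+\zeta\le2/s$.
- Any other $B_j$, including its displaced points, has $\nu(B_j)\le\zeta$. Indeed, since $k\ge2$, each of its points now lies in a cluster that misses some distribution.

Let $J=\{j:\nu(B_j)>\zeta\}$. All its members must be intact. Also $|J|\ge\alpha s/8$, because $|\nu|\ge\alpha/2$.

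Suppose the algorithm makes at most $c_0ns$ queries, for a small constant $c_0$. Define touched points with respect to the original clusters. Displacements are independent of the labels, so (∗) shows that fewer than $\alpha n/32$ points are touched with probability at least $0.99$.

Condition on the labels and the algorithm's coins, and reveal whether a point is displaced only when it is first touched. This determines every answer and the output. The untouched points remain independently displaced with probability $\rho$.

Fewer than $\alpha s/16$ clusters have more than $k/2$ touched points. So if $|J|\ge\alpha s/8$, the clusters in $J$ contain at least $\alpha n/32$ untouched input points. The probability that none of them is displaced is at most $\exp(-\alpha(1-\alpha)s/64)\le0.01$.

The algorithm thus succeeds with probability at most $0.03$. ∎

### D.2 Randomness and the Metric Are Both Needed

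**Proposition 8.** *Under the conventions of Section 1.1, an $(\alpha/10,1)$-approximate fixed-support solution needs $\Omega(mn)$ queries (i) for deterministic algorithms on uniform metric inputs, and (ii) for randomized algorithms on arbitrary distributions with arbitrary nonnegative costs.*

*Proof.* As in Section 2, assume $\alpha=1$.

(i) If $m<s$, use Lemma 1. Otherwise answer all $q$ queries as for the empty graph. After the algorithm stops, choose $s$ random candidates and a random perfect matching from them to each $X_i$. Make the unqueried matched pairs edges. All answers remain correct.

Each pair is matched with probability $1/m$. The output therefore has $\mathbb E\,e\le1/m$, while $\mathbb E\,\mathrm{OPT}\le1+3^pq/(mn)$. Correctness requires $3^p(0.9-e)\le2^p\,\mathrm{OPT}$ for every outcome. Taking expectations gives
$$0.9-\frac1m-\frac23\le\frac{2^pq}{mn}.$$

(ii) Take the instance of Lemma 1 with one distribution on $\Theta(n)$ points and $D=200$. Add $k-1$ point masses that have cost zero to every candidate. An approximation of this instance is also one of the original instance, which needs $\Omega(mn)$ queries. ∎
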